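# On Convex Feasibility Problems with the Same Explicit Iteration in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when two convex feasibility problems in a Hilbert space of dimension at least two produce the same regularized parallel iteration. For consistent problems with strictly convex sets, and for problems with bounded smooth sets in $\mathbb R^d$, this happens exactly when every point violates equally many constraints in both. For families of strictly convex sets, polyhedra and affine subspaces, and for arbitrary closed convex sets in the plane, we show that every linear relation between the projections follows from inclusion-exclusion, the theorem of Pythagoras, and relations between affine subspaces. The last statement fails for general sets in $\mathbb R^3$.

**Mathematics Subject Classification:** 90C25, 47H09, 52A05, 52B45

**Keywords:** Convex feasibility problem, projection operator, Tikhonov regularization, valuation, identifiability

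## 1. Introduction

Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $H$. The convex feasibility problem asks for a common point of these sets, and it is called consistent if such a point exists. Write $P_j=P_{C_j}$ for the projection onto $C_j$, and put $A_j=I-P_j$.

Parallel methods for this problem combine the residuals $A_jx$ into a single step. Pierra [8] and Butnariu and Censor [4] proved their strong convergence under additional hypotheses, for instance when the sets are uniformly convex or are halfspaces. To avoid such hypotheses, Buong and Son [3] considered the regularized equation

$$\sum_{j=1}^N A_jx+\alpha(x-\bar x)=0 \tag{1.1}$$

and the explicit method

$$z_{n+1}=z_n-\beta_n\Big(\sum_{j=1}^N A_jz_n+\alpha_n(z_n-\bar x)\Big), \tag{1.2}$$

with positive parameters $\alpha,\alpha_n,\beta_n$.

The constraints enter (1.1) and (1.2) only through the operator $\sum_jA_j$. Call two problems *equivalent* if this operator is the same for both. For fixed parameters, this means precisely that (1.1) has the same solution for every $\bar x\in H$. It also means precisely that (1.2) generates the same sequence from every $z_0\in H$. Our question is which problems are equivalent, that is, how much of the constraints the method can see.

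There are three familiar sources of equivalent problems.

(A) *Inclusion-exclusion.* If $K$, $L$ and $K\cup L$ are nonempty, closed and convex, then $P_K+P_L=P_{K\cup L}+P_{K\cap L}$; cf. [12, Section 4.1].

(B) *The theorem of Pythagoras.* If $K\perp L$, then $P_K+P_L=P_{K+L}+P_{\{0\}}$; see [2].

(C) *Linear algebra.* Projections onto closed affine subspaces are affine maps, and there are many linear relations between them.

Further identities are known. Moreau [6] proved that $P_K+P_{K^\circ}=I$ for a closed convex cone $K$ and its polar $K^\circ$. Zarantonello [13] determined when a sum of projections onto cones is again such a projection. The work closest to ours is that of Bauschke, Bui and Wang [2], who characterized the linear combinations of projections that are themselves projections. For a sum of two terms their result is as follows.

**Theorem 1.1** [2] *Let $K,L$ be nonempty closed convex sets. Then $P_K+P_L$ is a projection if and only if $\langle P_Kx,P_Lx\rangle$ does not depend on $x$. In that case it is the projection onto $K+L$.*

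This criterion is itself an identity between projections. We look instead for a description in terms of the sets, with any number of sets on either side. We know of no earlier description of this kind.

Let $[K]$ be the function equal to $1$ on $K$ and to $0$ elsewhere. Lemma 2.1 shows that every linear relation between the functions $[C_j]$ passes to the projections. This is the general form of (A). Corresponding to (B), we call

$$\pi(K,L)=[K+L]+[\{0\}]-[K]-[L],\qquad K\perp L,$$

a *Pythagorean function*. A *flat* is a nonempty closed affine subspace. Let $\mathcal N$ be the real linear span of the Pythagorean functions and the indicators of flats.

In Section 2 we prove that $\sum_jc_jA_j$ is affine if and only if $\sum_jc_j[C_j]\in\mathcal N$, provided that each set is strictly convex, a polyhedron or a flat, or that $H$ is a plane. In these cases (A), (B) and (C) account for all equivalences. We deduce that, among consistent problems with strictly convex sets, the method (1.2) carries exactly the same information as the number of violated constraints

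$$\nu(x)=\#\{j:\ x\notin C_j\}.$$

We prove the same for bounded smooth sets in $\mathbb R^d$. The classification for arbitrary sets in dimension three or more is left open.

Three borrowed devices appear in the proofs. The elimination of summands by finite differences is standard for ridge functions [9]. The formula for the divergence of a polyhedral projection is familiar in statistics [5]. Its use in Lemma 2.4 is modelled on the Dynkin operator from the theory of free Lie algebras [10].

Throughout, $C_j,D_k,K,L$ denote nonempty closed convex sets. Such a set is *strictly convex* if the midpoint of any two of its distinct points is an interior point. This includes uniformly convex sets, singletons and $H$. A *polyhedron* is a nonempty intersection of finitely many closed halfspaces. A vector $e\ne0$ is a *normal* of $K$ at $p\in K$ if $\langle e,x-p\rangle\le0$ for all $x\in K$. A set $K\subset\mathbb R^d$ is *smooth* if it has exactly one unit normal at each boundary point. A *polyhedral function* is a linear combination of indicators of polyhedra.

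## 2. Main results

We begin with four lemmas. The first is a standard consequence of the existence of the Euler characteristic.

**Lemma 2.1** *If $\sum_jc_j[C_j]=0$, then $\sum_jc_j=0$ and $\sum_jc_jA_j=0$.*

**Proof.** In finite dimensions the first assertion is [1, Theorem I.7.4]. In general, restrict the relation to a finite-dimensional subspace that meets every $C_j$.

Now multiply the relation by the indicator of the closed ball with centre $x$ and radius $r\ge0$. The first assertion gives $\sum\{c_j: d(x,C_j)\le r\}=0$ for every $r$. Hence $\sum_jc_jd^2(x,C_j)=0$. It remains to recall that $A_j$ is the gradient of $\frac12d^2(\cdot,C_j)$. $\square$

For $\varphi=\sum_jc_j[C_j]$ we may therefore put $\mathcal A\varphi=\sum_jc_jA_j$. By (B), the linear map $\mathcal A$ annihilates Pythagorean functions. So $\mathcal A\varphi$ is affine for every $\varphi\in\mathcal N$.

The next lemma shows how a boundary is detected by the sum.

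**Lemma 2.2** *Let $\varphi=\sum_jc_j[C_j]$, let $\mathcal A\varphi$ be affine, and let $p\in H$. Suppose that each $C_j$ with $p\in\partial C_j$ has exactly one unit normal $e_j$ at $p$.*

*(i) If a unit vector $e$ satisfies*

$$\langle e,A_kp\rangle\ne0\quad\text{for all $k$ with } p\notin C_k, \tag{2.1}$$

*then $\sum_{e_j=e}c_j=\sum_{e_j=-e}c_j$.*

*(ii) Let $\ell$ be a line through $p$. Suppose that, whenever $p\in\partial C_j$, the line $\ell$ meets $\operatorname{int}C_j$ and $e_j$ satisfies (2.1). Then the two one-sided limits of $\varphi$ at $p$ along $\ell$ are equal.*

**Proof.** (i) For $t>0$ put
$$B_{j,t}(h)=t^{-1}\big(P_j(p+th)-P_jp\big).$$
The map $\sum_jc_jB_{j,t}$ is linear. Write $\Delta_vf(h)=f(h+v)-f(h)$.

If $p\notin C_j$, let $v_j=A_jp$. We have $P_j(x+tA_jx)=P_jx$ for all $x$, and both $P_j$ and $A_j$ are nonexpansive. Taking $x=p+th$, we get

$$\|\Delta_{v_j}B_{j,t}(h)\|\le\|A_jp-A_j(p+th)\|\le t\|h\|. \tag{2.2}$$

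If $p\in C_j$, then $B_{j,t}$ is the projection onto $(C_j-p)/t$. As $t\downarrow0$ these sets increase, so $B_{j,t}$ converges pointwise to the projection onto the tangent cone of $C_j$ at $p$ [13]. The limit is $h$ if $p$ is an interior point, and it is $h-\langle e_j,h\rangle^+e_j$ if $p\in\partial C_j$. In the latter case, if $e_j\ne\pm e$, let $v_j=e-\langle e,e_j\rangle e_j$. Then $\Delta_{v_j}$ annihilates $\langle e_j,\cdot\rangle^+$.

Let $\Delta$ be the product of $\Delta_e^2$ and all the operators $\Delta_{v_j}$ just introduced. These operators commute, and $\Delta$ annihilates linear maps. Let $t\downarrow0$ in $\sum_jc_j\Delta B_{j,t}=0$. By (2.2) and the identity $(-s)^+=s^+-s$, we obtain

$$\Big(\sum_{e_j=e}c_j-\sum_{e_j=-e}c_j\Big)\,\Delta\langle e,\cdot\rangle^+=0.$$

All the numbers $\langle e,v_j\rangle$ are nonzero. If a piecewise affine function on $\mathbb R$ has a finite nonempty set of kinks, then so does each of its differences with nonzero step, because an outermost kink cannot cancel. Thus $\Delta\langle e,\cdot\rangle^+$ is not identically zero, and (i) follows.

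(ii) Let $v$ be a direction vector of $\ell$. The jump of $\varphi$ at $p$ is $-\sum c_j\operatorname{sgn}\langle e_j,v\rangle$, where the sum is over all $j$ with $p\in\partial C_j$. Group the terms according to the line $\mathbb Re_j$ and apply (i). $\square$

**Lemma 2.3** *Let $\varphi=\sum_{j=1}^mc_j[C_j]$ with strictly convex $C_j$. Suppose that $S=\{x:\varphi(x)\ne0\}$ meets every line in a finite set. Then $S$ is finite. Moreover, if $p\in S$, then every $e\ne0$ is a normal at $p$ of some $C_j$.*

**Proof.** First suppose that $S$ is finite. Let $p\in S$, and assume that some $e\neq0$ is a normal at $p$ of no $C_j$. Choose a closed ball $B$ centred at $p$ that contains no other point of $S$ and misses each $C_j$ not containing $p$. For small $\varepsilon>0$, the set
$$K=\{x\in B:\langle e,x-p\rangle\ge\varepsilon\}$$
meets exactly those $C_j$ that contain $p$. Since $\varphi\cdot[K]=0$, Lemma 2.1 gives $\varphi(p)=\sum_{p\in C_j}c_j=0$, a contradiction. This proves the last assertion for finite $S$. A strictly convex set has a given normal at no more than one point, so we also obtain $\#S\le m$.

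Next we prove that $S$ is finite when $H=\mathbb R^d$ and the sets are bounded, by induction on $d$. The case $d=1$ is the hypothesis. Let $d\ge2$. Denote by $f_j(t)$ and $g_j(t)$ the maximum and the minimum of the first coordinate on $C_j\cap\{x_d=t\}$, whenever this section is nonempty. Strict convexity of $C_j$ makes $f_j$ strictly concave and $g_j$ strictly convex.

By induction, each set $S\cap\{x_d=t\}$ is finite. If it is nonempty, apply the first paragraph in this hyperplane, with $e$ equal to the first coordinate vector and to its negative. We get $f_j(t)=g_k(t)$ for some $j,k$. Each such equation has at most two roots. Hence $S$ is finite.

In general, suppose that $S$ contains $m+1$ points. Restrict $\varphi$ to a finite-dimensional subspace containing them, and multiply it by the indicator of a closed ball containing them. The nonempty intersections are bounded and strictly convex in that subspace. This contradicts the two preceding steps. $\square$

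**Lemma 2.4** *If $\varphi$ is a polyhedral function and $\mathcal A\varphi$ is affine, then $\varphi\in\mathcal N$.*

**Proof.** All the polyhedra involved have the form $K+M^\perp$, where $M$ is one finite-dimensional subspace and $K\subset M$. The linear map $[K]\mapsto[K+M^\perp]$ takes indicators of flats to indicators of flats, and it takes $\pi(K,L)$ to $\pi(K,L+M^\perp)-\pi(K,M^\perp)$. So we may assume that $H=\mathbb R^d$.

Let $\mathcal V_k$ be the span of the indicators of polyhedra of dimension at most $k$. Since $\mathcal V_0\subset\mathcal N$, it suffices to prove the following for $k\ge1$: if $\varphi\in\mathcal V_k$ and $\mathcal A\varphi$ is affine, then $\varphi$ belongs to
$$\mathcal M=\mathcal V_{k-1}+\mathcal N.$$
We shall repeatedly use

$$[K+L]\equiv[K]+[L]\pmod{\mathcal N}\qquad\text{for }K\perp L. \tag{2.3}$$

Write $\varphi=\sum_jc_j[C_j]$ with polyhedra of dimension at most $k$. Let $E_j$ be the linear subspace parallel to the affine hull of $C_j$. By (2.3), with $L$ a singleton, we may assume that $C_j\subset E_j$.

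For a nonempty face $G$ of $C_j$, let $N_G\subset E_j$ be its normal cone relative to $E_j$. The polyhedra $G+N_G+E_j^\perp$ cover $\mathbb R^d$ and have disjoint interiors. On each of them $P_j$ is the projection onto the affine hull of $G$. Consequently,

$$\operatorname{div}P_j=\sum_G(\dim G)\,[G+N_G+E_j^\perp]\quad\text{a.e.} \tag{2.4}$$

Fix a subspace $E$ of dimension $k$ among the $E_j$, and put

$$\varphi_E=\sum_{E_j=E}c_j[C_j],\qquad g=\sum_{E_j=E}c_j\sum_{G\text{ face of }C_j}(\dim G)\,[G+N_G].$$

It is enough to show that $\varphi_E\in\mathcal M$. If $0<\dim G<k$, then $G+N_G$ is the sum of two mutually orthogonal polyhedra of dimensions less than $k$. Its indicator lies in $\mathcal M$ by (2.3). Vertices have weight zero in $g$, and the face $G=C_j$ has weight $k$. Therefore

$$g-k\varphi_E\in\mathcal M. \tag{2.5}$$

We now show that $g\in\mathcal M$. The divergence of $\sum_jc_jP_j$ is a constant $\kappa$, so (2.4) gives

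$$g(P_Ex)=\kappa+\sum_ib_i[Q_i](x)\quad\text{a.e.} \tag{2.6}$$

Here each $Q_i$ is a polyhedron defined by inequalities $\langle a,x\rangle\le\gamma$ whose vectors $a$ lie in a subspace $F_i\ne E$ with $\dim F_i\le k$. Choose $w\in E^\perp$ that is not orthogonal to any $F_i$ of dimension $k$. This is possible because $E^\perp\not\subset F_i^\perp$ for each such $F_i$. If there are none, take $w=0$.

Replace $x$ by $x+tw$ in (2.6), and let $t\to\infty$ through the integers. The left side does not change. The function $[Q_i](x+tw)$ tends to zero if some defining vector satisfies $\langle a,w\rangle>0$. Otherwise it tends to $[Q_i'](x)$, where $Q_i'$ is defined by those inequalities for which $\langle a,w\rangle=0$. These remaining vectors lie in $F_i\cap w^\perp$, which has dimension less than $k$. So $Q_i'$ is invariant under translation along a one-dimensional subspace $\ell_i\subset E$.

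By Fubini's theorem, the limiting identity holds almost everywhere on $E+y$ for some $y\in E^\perp$. Each nonempty set $(Q_i'-y)\cap E$ has the form $K_i+\ell_i$, with a polyhedron $K_i\subset E\cap\ell_i^\perp$. Thus

$$g=\kappa[E]+\sum_ib_i[K_i+\ell_i]+\psi,$$

where the sum is over the surviving terms, and $\psi$ is a polyhedral function supported in $E$ that vanishes almost everywhere on $E$. The first two terms lie in $\mathcal M$ by (2.3). The function $\psi$ vanishes outside finitely many hyperplanes $W_r$ of $E$, and hence

$$\psi=\psi\cdot\Big(1-\prod_r(1-[W_r])\Big). \tag{2.7}$$

Expanding the product shows that $\psi\in\mathcal V_{k-1}$. So $g\in\mathcal M$, and (2.5) completes the proof. $\square$

We can now describe the linear relations.

**Theorem 2.1** *Let $\dim H\ge2$ and $\varphi=\sum_{j=1}^mc_j[C_j]$ with real $c_j$. Assume one of the following conditions:*

*(a) each $C_j$ is strictly convex, a polyhedron or a flat;*

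*(b) $\dim H=2$.*

*Then:*

*(i) $\sum_jc_jA_j$ is affine if and only if $\varphi\in\mathcal N$.*

*(ii) $\sum_jc_jA_j=0$ if and only if $\varphi$ is the sum of a linear combination of Pythagorean functions and a function $\sum_ib_i[L_i]$, where the $L_i$ are flats and $\sum_ib_i(I-P_{L_i})=0$.*

*(iii) If all the $C_j$ are strictly convex, then $\sum_jc_jA_j$ is affine if and only if $\varphi$ is constant outside a finite set.*

**Proof.** The "if" parts follow from Lemma 2.1 and (B), and (ii) follows from (i). So let $\mathcal A\varphi$ be affine.

*Case (a).* Discard the flats, among them singletons and $H$. Write the rest as $\varphi=\varphi_1+\varphi_2$, where $\varphi_2$ is polyhedral and $\varphi_1=\sum_{j\in J}c_j[C_j]$ involves strictly convex sets with nonempty interior. Put $\Gamma=\bigcup_{j\in J}\partial C_j$. We shall prove that $\varphi_1$ is constant outside $\Gamma$.

For $j\in J$ and any index $k$, let

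$$Z_{jk}=\{p\in\partial C_j\setminus C_k:\ (p+\mathbb RA_kp)\cap\operatorname{int}C_j=\emptyset\}.$$

We claim that $Z_{jk}$ is nowhere dense in $\partial C_j$. It is closed in the relatively open set $\partial C_j\setminus C_k$, so it suffices to show that its relative interior is empty.

Let $p\in Z_{jk}$ and $\varepsilon>0$. By strict convexity, $p+\varepsilon A_kp\notin C_j$. Hence there is $x\in\operatorname{int}C_j\setminus C_k$ with $\|x-p\|<\varepsilon$ and $x+\varepsilon A_kx\notin C_j$. Some point $p'=x+sA_kx$ with $0<s<\varepsilon$ lies on $\partial C_j$. Since $A_kp'=(1+s)A_kx$, the line $p'+\mathbb RA_kp'$ contains $x$. Thus $p'\notin Z_{jk}$, and $p'\to p$ as $\varepsilon\to0$. The claim follows. Note that at a point of $\partial C_j\setminus\bigcup_kZ_{jk}$ every normal of $C_j$ satisfies (2.1).

Take distinct points $a,b\notin\Gamma$. Put $v=b-a$ and $Y=v^\perp$, and consider the lines $\ell_y=y+\mathbb Rv$ for $y\in Y$. For $j\in J$, the set $U_j=P_Y(\operatorname{int}C_j)$ is open and convex in $Y$, and $\ell_y$ misses $C_j$ if $y\notin\overline{U_j}$. On $U_j$ the function
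$$f(y)=\sup\{s:y+sv\in C_j\}$$
is either identically $+\infty$, or finite, concave and continuous. The analogous statement holds for the infimum. So the part of $\partial C_j$ over $U_j$ consists of at most two disjoint graphs, each open in $\partial C_j$ and homeomorphic to $U_j$ under $P_Y$.

For each $j\in J$ and each of these graphs, the following subsets of $Y$ are of the first category.

1. The boundary of $U_j$.
2. The points over which $C_j$ has more than one unit normal. Indeed, a continuous convex function on an open convex subset of a Hilbert space is differentiable on a dense $G_\delta$ set [7].
3. The points over which the graph belongs to some $Z_{jk}$.
4. The points over which the graph lies on a hyperplane used to define the polyhedra of $\varphi_2$. This set is closed in $U_j$. If it contained a ball, that hyperplane could not be parallel to $v$, and then $\partial C_j$ would contain a segment.

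By Baire's theorem, we can choose $y$ outside all these sets and as close as we wish to $P_Ya=P_Yb$. At each of the finitely many points of $\ell_y\cap\Gamma$, Lemma 2.2(ii) applies to $\varphi$, and $\varphi_2$ is locally constant. Hence $\varphi_1$ is constant on $\ell_y\setminus\Gamma$. Since $\varphi_1$ is locally constant at $a$ and at $b$, we get $\varphi_1(a)=\varphi_1(b)$.

So $\varphi_1$ equals a constant $\kappa$ outside $\Gamma$. Every line meets $\Gamma$ in a finite set. Lemma 2.3, applied to $\varphi_1-\kappa[H]$, shows that $\varphi_1=\kappa$ outside a finite set. This proves (iii) and gives $\varphi_1\in\mathcal N$. Then $\mathcal A\varphi_2$ is affine, and $\varphi_2\in\mathcal N$ by Lemma 2.4.

*Case (b).* By Lemma 2.4, it suffices to show that $\varphi$ is polyhedral.

Call a line *exceptional* if, for some $j,k$, it supports $C_j$ at a point $p\notin C_k$ and has the direction $u=A_kp/\|A_kp\|$. We first show that there are only finitely many such lines.

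Fix $j,k$, and consider two of them, with data $p,u$ and $p',u'$. Let $e\perp u$ and $e'\perp u'$ be the corresponding unit normals of $C_j$. Suppose that the frames $(u,e)$ and $(u',e')$ have the same orientation, and that the angle $\theta$ between $u$ and $u'$ lies in $(0,\pi/2)$. Then $\langle e',u\rangle=-\langle e,u'\rangle\ne0$. After interchanging the two lines, we may assume that $\langle e',u\rangle>0$.

Write $p'-p=su+s'u'$. The inequality $\langle e',p'-p\rangle\ge0$ gives $s\ge0$. Hence

$$P_kp'-P_kp=\lambda u+\mu u',\qquad \lambda=s+\|A_kp\|>0,$$

for some real $\mu$. The vectors $u$ and $u'$ are normals of $C_k$ at $P_kp$ and $P_kp'$, respectively. Therefore

$$\lambda+\mu\cos\theta\le0\le\lambda\cos\theta+\mu.$$

This gives $\lambda\le\lambda\cos^2\theta$, which is impossible. So each orientation admits at most four directions $u$. A supporting line is determined by its normal, and thus each pair $j,k$ gives at most eight exceptional lines.

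Add to the exceptional lines one line containing each $C_j$ that has empty interior. These lines divide the plane into finitely many open convex cells. Let $a,b$ be distinct points of a cell $\Omega$ that lie on no $\partial C_j$. A planar convex set with interior has at most countably many corners. So we can translate the segment $[a,b]$ slightly, inside $\Omega$, until its line contains no such corner and supports no $C_j$. Lemma 2.2(ii) then applies at each of the finitely many boundary points on the translated segment. Indeed, a failure of (2.1) would put that point on an exceptional line. Thus $\varphi(a)=\varphi(b)$.

Denote this common value by $\kappa_\Omega$, and put
$$\psi=\varphi-\sum_\Omega\kappa_\Omega[\overline\Omega].$$
Let $K_i$ run over the sets $C_j$ and $\overline\Omega$. Then $\psi$ vanishes outside $\bigcup_i\partial K_i$. For all but finitely many $t$, the line $x_2=t$ meets this union in a finite set. If $\psi(s,t)\ne0$ for such a $t$, then both horizontal one-sided limits of $\psi$ at $(s,t)$ are zero. So $s$ is the right endpoint $f_i(t)$ of the section of some $K_i$, and also the left endpoint $g_l(t)$ of the section of some $K_l$.

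The function $f_i$ is concave and $g_l$ is convex. Hence either $f_i-g_l$ has at most two zeros, or its zeros form an interval on which both functions are affine. It follows that $\psi$ vanishes outside finitely many lines. As in (2.7), $\psi$ is then a linear combination of indicators of closed convex subsets of lines. These are polyhedra, so $\varphi$ is polyhedral. $\square$

We return to the method (1.2).

**Theorem 2.2** *Let $\dim H\ge2$. Consider two feasibility problems, with sets $C_1,\dots,C_N$ and $D_1,\dots,D_M$. Let $\nu_C(x)$ and $\nu_D(x)$ be the numbers of their constraints violated at $x$. If $\nu_C=\nu_D$ on $H$, then the problems are equivalent. The converse holds under either of the following conditions:*

*(i) both problems are consistent and all the sets are strictly convex;*

*(ii) $H=\mathbb R^d$ and all the sets are bounded and smooth.*

**Proof.** Put

$$\varphi=\nu_D-\nu_C=\sum_j[C_j]-\sum_k[D_k]+(M-N)[H].$$

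Since $\mathcal A[H]=0$, the problems are equivalent exactly when $\mathcal A\varphi=0$. The first assertion now follows from Lemma 2.1. For the converse, let $\mathcal A\varphi=0$.

(i) If $c\in\bigcap_jC_j$, then $\langle\sum_jA_jx,x-c\rangle\ge\sum_j\|A_jx\|^2$ for all $x$. So the solutions of a consistent problem are exactly the zeros of its operator. Hence the two problems have a common solution $c$.

By Theorem 2.1(iii), $\varphi$ equals a constant $\kappa$ outside a finite set. If $p\ne c$, then $c-p$ is not a normal at $p$ of any set containing $c$. Lemma 2.3, applied to $\varphi-\kappa[H]$, therefore gives $\varphi(p)=\kappa$. Thus $\varphi=\kappa[H]+b[\{c\}]$ for some $b$. Now $\mathcal A\varphi(x)=b(x-c)$ forces $b=0$, and $\varphi(c)=0$ forces $\kappa=0$.

(ii) Renumber all the sets as $C_1,\dots,C_m$, with signs $c_j=\pm1$ according to the problem they belong to. Then $\sum_jc_jA_j=0$. Let $h_j$ be the support function of $C_j$. For almost every $e\in\mathbb R^d$, all the $h_j$ are differentiable at $e$, and $p_j(e)=\nabla h_j(e)$ is the only point of $C_j$ with normal $e$.

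Fix $j,k$. We claim that the set

$$Z=\{e:\ p_j(e)\text{ exists},\ p_j(e)\notin C_k,\ \langle e,A_kp_j(e)\rangle=0\}$$

has measure zero. Suppose not. By Alexandrov's theorem [11, Theorem 13.51], there is a density point $e\in Z$ such that

$$p_j(e')=p+Q(e'-e)+o(\|e'-e\|),\qquad p=p_j(e),$$

as $e'\to e$ through points of differentiability. Here $Q$ is symmetric and positive semidefinite.

Put $u=A_kp\ne0$, and let $v$ satisfy $Qv=su$ for some real $s$. Since $e$ is a density point, there are $e_t\in Z$ with $e_t=e+tv+o(t)$ as $t\downarrow0$. Then $p_j(e_t)=p+tsu+o(t)$. Also $A_k(p+tsu)=(1+ts)u$ for small $t$, and $\langle e,u\rangle=0$. Consequently,

$$0=\langle e_t,A_kp_j(e_t)\rangle=t\langle v,u\rangle+o(t).$$

Thus $Qv\in\mathbb Ru$ implies $v\perp u$. In particular $u\perp\ker Q$, so $u=Qv$ for some $v$. For this $v$ we have $\langle v,Qv\rangle=0$, and hence $u=Qv=0$. This contradiction proves the claim.

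Next suppose that $C_j$ and $C_k$ have normals $e$ and $-e$ at a common point. Then $e$ is a normal of $C_j$ at every point of $C_j\cap C_k$. By smoothness, the direction of $e$ is determined by $j$ and $k$. Since $d\ge2$, such vectors also form a null set.

So, for almost every $e$, Lemma 2.2(i) applies with $e/\|e\|$ at each point $p_j(e)$, and no set has the opposite normal there. It gives $\sum\{c_j:p_j(e)=p\}=0$ for every $p$. As $h_j(e)=\langle e,p_j(e)\rangle$, we obtain

$$\sum_jc_j\,\delta_{h_j(e)}=0, \tag{2.8}$$

where $\delta_s$ is the unit mass at $s\in\mathbb R$. By continuity of the $h_j$, (2.8) holds for all $e$.

Finally, fix $x$ and consider the closed convex, possibly empty, sets
$$T_j=\{e:h_j(e)\le\langle e,x\rangle-1\}.$$
By the separation theorem, $T_j\ne\emptyset$ exactly when $x\notin C_j$. By (2.8), $\sum_jc_j[T_j]=0$. Lemma 2.1 now gives $\sum_{x\notin C_j}c_j=0$, which says that $\nu_C(x)=\nu_D(x)$. $\square$

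**Remark 1.** For general sets, Theorem 2.1(i) fails in $\mathbb R^3$. Let $K=\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and $\varphi=[K]+[-K]$. Moreau's identity gives $\mathcal A\varphi=I$.

In a nonzero Pythagorean function on $\mathbb R^3$, one of the two sets lies in a line and the other in the orthogonal plane. So every function in $\mathcal N$ is locally constant outside the boundaries of finitely many closed convex sets that contain lines. Such a boundary cannot contain an open piece of $\partial K\setminus\{0\}$, because the tangent planes along that piece would all be parallel to one line. Hence every function in $\mathcal N$ is locally constant at some point of $\partial K\setminus\{0\}$. The function $\varphi$ is not, so $\varphi\notin\mathcal N$.

**Remark 2.** Consistency cannot be omitted in Theorem 2.2(i), even for uniformly convex sets with interior. Let $U$ be the unit disc, and let $B_1,B_2,B_3$ be unit discs centred at three equally spaced points of $\partial U$. They cover $U$ and have only the origin in common, so

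$$[\{0\}]=[U]-\sum_i[U\cap B_i]+\sum_{i<j}[U\cap B_i\cap B_j].$$

For $p\ne0$, substitute translates of this identity into $[\{p\}]+[\{-p\}]-2[\{0\}]$, which is annihilated by $\mathcal A$. We obtain two equivalent problems, with fourteen sets each, whose numbers of violated constraints differ at exactly three points.

**Remark 3.** A problem whose sets are balls of positive radius is determined by (1.2) among all such problems, up to the order of the balls, whether or not it is consistent. This follows from Theorem 2.1(iii). Indeed, if $\dim H\ge2$, each of finitely many distinct spheres has a point lying on none of the others. Near that point $\varphi$ jumps by the difference of the multiplicities of the corresponding ball in the two problems, so this difference must be zero.
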